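# The Optimal Cost of In Situ Analog Pulse Characterization Is Exponential in the Pulse Duration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong, Kang and Niu proposed reconstructing the phase $\phi(t)$ of a qubit drive in situ, by running the whole pulse at many drive amplitudes. We determine how the cost of this task grows with the duration $T$ when the amplitude is the only tunable parameter. For pulses with $|\phi'|\le v$ and any fixed accuracy below $\pi/2$, the optimal worst-case number of shots is $e^{(1+o(1))vT}$ as $vT\to\infty$. Arbitrary coherent use of the propagator lowers the cost to $e^{(1/2+o(1))vT}$ and no further. The lower bounds come from two explicit analytic pulses that point in opposite directions at mid-pulse, although their propagators agree to within $e^{-(1/2-o(1))vT}$ at every amplitude. The upper bounds come from a global stability estimate with the same exponent, and use an estimator that is not known to be computationally efficient. For pulses obeying $|\phi^{(k)}|\le\beta^k$ for all $k\ge1$, we show that fixed accuracy still costs $e^{\Omega(\beta T/\ln\beta T)}$ queries.

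## I. Introduction

An analog quantum simulator often cannot be stopped in the middle of a control pulse, so the pulse must be inferred from its total effect. Dong, Kang and Niu [1] studied this problem for a qubit driven with tunable amplitude $\omega$ and unknown phase $\phi(t)$. Using quantum signal processing (QSP), they reconstruct $\phi$ from $\mathcal O(L)$ amplitudes with $M$ shots each. For a pulse of duration $T$ and smoothness parameter $\beta$, their Theorem 1 bounds the mean error at interior times by
$$C_1\frac{\beta^2T^2}{L^2}+\frac{C_2}{\sqrt M}.\tag{1}$$
They argue that this scaling is optimal, and propose the method as a test for major hardware faults.

The dependence of $C_1$ and $C_2$ on the pulse is left unspecified. The Fisher information in [1] is evaluated at a constant pulse, and the variance recursion is solved only in that case. Numerically, the authors observe strong noise amplification for random phase sequences but not for their smooth examples. This leaves open whether long smooth pulses can be characterized at reasonable cost.

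Here we show that in the worst case they cannot, and we find the exact exponential rate. If $|\phi'|\le v$, every radian of the budget $vT$ multiplies the required number of shots by $e$, to leading order in the exponent. A non-adaptive scan with standard tomography attains this rate. Adaptivity, ancillas and unbounded amplitudes do not improve it, and coherent repetition of the pulse exactly halves it. It also follows that any constants for which (1) holds uniformly over Bernstein-type pulses must be exponential in $\beta T$.

The qualitative mechanism is classical. In a rotating frame the problem becomes the focusing Zakharov–Shabat system [2], with potential $\phi'/2$. On the infinite line, the real-axis scattering data of this system do not fix the positions of its solitons. The hyperbolic-secant pulse [3, 4] is the basic example, and the same freedom is used in NMR pulse design [5, 6]. On a finite interval, a bounded potential is uniquely determined by its Weyl function [7]. For self-adjoint Dirac systems, Bessonov and Gubkin [8] proved two-sided stability estimates in exponentially weighted norms. For discrete QSP, stable inversion is known under an outerness assumption that excludes solitons [9–11], and the unrestricted inverse is known not to be uniformly continuous [10]. We make no spectral assumption. To our knowledge, neither the sharp growth of the stability constant nor the resulting query complexity has been determined before.

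## II. Results

### Driven Qubit and Access Model

Write $\sigma_\phi=\cos\phi\,X+\sin\phi\,Y$. As in [1], the propagator $U_\phi(t,s;\omega)$ solves
$$\mathrm i\,\partial_tU=\omega\,\sigma_{\phi(t)}U,\qquad U_\phi(s,s;\omega)=I .$$
Only $U_\phi(\omega):=U_\phi(T,0;\omega)$, for real $\omega$, is accessible.

Let $\mathscr S_v$ be the class of $v$-Lipschitz pulses on $[0,T]$, and put $\Lambda:=vT$. We use one distance between pulses and one between their data:
$$d(\phi,\tilde\phi)=\max_{t}\min_{k\in\mathbb Z}|\phi(t)-\tilde\phi(t)-2\pi k|,\qquad 
\Delta(\phi,\tilde\phi)=\sup_{\omega\in\mathbb R}\|U_\phi(\omega)-U_{\tilde\phi}(\omega)\|.$$

In a *single-pass* protocol, each shot prepares a state, applies the pulse once, and measures. Ancillas are allowed, and all choices may depend on earlier outcomes. The protocol of [1] is of this kind. A *coherent* protocol is any quantum algorithm that queries $U_\phi(\omega)$. It may use inverse queries, controlled queries and superpositions of amplitudes.

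**Problem (Cost of pulse characterization).** *Given $v$, $T$ and $\epsilon$, how many queries are needed to output $\hat\phi$ with $d(\hat\phi,\phi)\le\epsilon$, with probability at least $2/3$, for every $\phi\in\mathscr S_v$?*

We denote the answers for the two kinds of protocol by $N_{\rm sp}$ and $N_{\rm coh}$. Throughout, $c$, $C$ and $\Lambda_0$ are positive absolute constants whose values may change between formulas.

### Optimal Query Cost

**Theorem 1 (Optimal cost).** *For $\Lambda\ge\Lambda_0$ and $0<\epsilon<\pi/2$,*
$$e^{\Lambda-C\Lambda^{1/3}\ln^2\Lambda}\le N_{\rm sp}\le e^{\Lambda}(\Lambda/\epsilon)^C,$$
$$e^{\Lambda/2-C\Lambda^{1/3}\ln^2\Lambda}\le N_{\rm coh}\le e^{\Lambda/2}(\Lambda/\epsilon)^C .$$
*The single-pass upper bound is attained by Pauli tomography at $(\Lambda/\epsilon)^{\mathcal O(1)}$ equally spaced amplitudes.*

The proof is in Section B. It combines the two deterministic results that follow.

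### Faults Hidden at Every Amplitude

**Theorem 2 (Twin pulses).** *For $\Lambda\ge\Lambda_0$ there are explicit real-analytic pulses $\phi_\pm\in\mathscr S_v$ with*
$$\phi_+(T/2)-\phi_-(T/2)=\pi,\qquad \Delta(\phi_+,\phi_-)\le e^{-\Lambda/2+C\Lambda^{1/3}\ln^2\Lambda}.$$
*They satisfy $|\phi_\pm^{(k)}|\le v^k$ for $1\le k\le c\Lambda^{1/3}$.*

Thus the lower bounds of Theorem 1 already apply to validation. They hold when the target $\phi_-$ is known and the only possible fault is $\phi_+$. Bounding any fixed number of derivatives in this way does not change the exponent.

A simpler pair, built from the hyperbolic-secant pulse, gives half the optimal exponent with small constants:
$$\phi_\pm(t)=4\arctan\!\big[(\sqrt2\pm1)\,e^{v(t-T/2)/2}\big],\qquad \Delta(\phi_+,\phi_-)\le16\,e^{-\Lambda/4}.\tag{2}$$
These pulses also lie in $\mathscr S_v$ and differ by $\pi$ at $T/2$. At $\Lambda=80$, a single-pass protocol needs more than $10^{14}$ shots to tell them apart.

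Hidden faults do not require a finely tuned target. One fast sweep away from the endpoints is enough.

**Proposition 3.** *Suppose that $-v/4\le\phi'\le v$ on $[0,T]$, that $|\phi'|\le v/4$ on $[0,\tau]\cup[T-\tau,T]$, and that $\phi'\ge3v/4$ on some interval of length $8\pi/v$. Then there is $\tilde\phi\in\mathscr S_{5v}$ with $d(\phi,\tilde\phi)=2\pi/3$ and $\Delta(\phi,\tilde\phi)\le5e^{-v\tau/4}$.*

### Global Stability of the Reconstruction

The next theorem shows that no pair of pulses is substantially better hidden than the twins.

**Theorem 4 (Stability).** *Let $\Lambda\ge4$, $\Omega\ge\Lambda$ and $L\ge8\Lambda\Omega\sqrt{\Lambda+\ln\Omega}$. Put $\omega_j=j/(2T)$. For all $\phi_1,\phi_2\in\mathscr S_v$,*
$$d(\phi_1,\phi_2)\le C\ln\Omega\left(\frac1\Omega+\Lambda^2e^{\Lambda/2}\max_{1\le j\le L}\|U_{\phi_1}(\omega_j)-U_{\phi_2}(\omega_j)\|\right).$$

The pulses need not be close to each other, and their endpoint values need not agree. Taking $\Omega=\Lambda+1/\Delta$ gives
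$$d\le C\Lambda^2e^{\Lambda/2}\,\Delta\ln(\Lambda+1/\Delta).\tag{3}$$

### Longest Pulse Recoverable under Systematic Error

The tomography subroutine of [1] returns each unitary up to a residual systematic error $\delta$. If nothing more is known about this error, it imposes a sharp limit on the duration, at $vT\approx2\ln(1/\delta)$.

**Corollary 5.** *Fix $0<\epsilon<\pi/2$. Suppose that for each real $\omega$ we are given a matrix within $\delta$ of $U_\phi(\omega)$, where the error may depend arbitrarily on $\omega$. Put $\ell=\ln(1/\delta)$, and let $\delta$ be sufficiently small. Recovery of every $\phi\in\mathscr S_v$ to accuracy $\epsilon$ is possible if $4\le\Lambda\le2\ell-5\ln\ell$. It is impossible if $\Lambda\ge2\ell+C\ell^{1/3}\ln^2\ell$.*

### Bernstein-Type Pulses

The Bernstein-type class of [1] requires $|\phi^{(k)}|\le C_\phi\beta^k$, with an unspecified constant $C_\phi$. A uniform statement needs a normalization, so we use the subclass
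$$\mathscr B_\beta=\{\phi\in C^\infty[0,T]:\ |\phi^{(k)}|\le\beta^k\text{ for all }k\ge1\}\subset\mathscr S_\beta .$$
We do not bound $\phi$ itself, since it matters only modulo $2\pi$. Here $\Lambda=\beta T$.

**Theorem 6.** *Let $\Lambda\ge\Lambda_0$.*

*(a) There are $\phi_\pm\in\mathscr B_\beta$ with $d(\phi_+,\phi_-)=\pi$ and $\Delta(\phi_+,\phi_-)\le e^{-\Lambda/(9\ln\Lambda)}$. Hence any accuracy below $\pi/2$ on $\mathscr B_\beta$ costs $e^{\Omega(\Lambda/\ln\Lambda)}$ queries, even for coherent protocols.*

*(b) Let $\phi_0(t)=(\beta-1/T)\,t$ and $0<\epsilon\le e^{-\Lambda/2}$. There is $\phi_1\in\mathscr B_\beta$ with*
$$\phi_1(T/2)-\phi_0(T/2)=\epsilon,\qquad\Delta(\phi_0,\phi_1)\le C\Lambda^2e^{-\Lambda/2}\epsilon .$$

Part (b) shows that (3) is sharp up to a power of $\Lambda$ and the logarithm, even within $\mathscr B_\beta$. The base pulse is linear, which is the exactly solvable model of [1].

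**Corollary 7.** *Let $\Lambda\ge\Lambda_0$ and $C_1,C_2\ge1$. Suppose that for all $L$ and $M$, some single-pass protocol with $\mathcal O(LM)$ shots has mean error at most (1) at $t=T/2$, for every $\phi\in\mathscr B_\beta$. Then*
$$\sqrt{C_1}\,C_2^2\ge c\,\Lambda^{-5}e^{3\Lambda/4}.$$

## III. Discussion

These results do not conflict with the simulations of [1], which use pulses of unit duration and moderate bandwidth. They show that this behavior cannot extend to all long pulses, whatever post-processing is used.

The obstruction is specific to the access model. It does not cover experiments that add a detuning or stop the pulse early. It is also a worst-case statement, so particular targets may be much easier to validate.

Two questions remain. For $\mathscr B_\beta$ at fixed accuracy, we place the logarithm of the cost between $c\Lambda/\ln\Lambda$ and $(1+o(1))\Lambda$, and we do not close this gap. Our upper bounds use a minimum-distance estimator, and we do not know whether its running time can be made polynomial in the number of shots.

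## IV. Methods

### Constructing Twins by a Bäcklund Transformation

A Bäcklund transformation [12] adds a soliton to a seed pulse and involves one free integration constant. Two choices of this constant give pulses whose propagators differ only through boundary terms. We parametrize the pair directly by one free angle, and choose that angle so that the boundary terms decay as fast as the slew constraint permits. The soliton then sits at the complex amplitude $\omega\approx\mathrm iv/2$, and the boundary terms have size about $e^{-vT/2}$.

### Proving Stability by Splitting at the Midpoint

For $\operatorname{Im}\omega>v/2$, the evolution has an expanding direction and a contracting direction, whatever the pulse. Following the contour-integral method of spectral mappings [13], we express $\phi_1-\phi_2$ through the difference of two Weyl functions on a line just above this height.

Continuing the data from the real axis to that line costs a factor $e^{vT/2}$. The main step is to lose no further exponential factor. We compare forward and backward evolution at $t=T/2$, where each has run for only half the pulse. Monotonicity of the expanding solutions then carries the estimate to all earlier times, and time reversal covers the later ones.

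---

# Supplementary Information

## A. Notations and Preliminaries

Matrix norms are operator norms, $|\psi|$ is the Euclidean norm, and $\operatorname{sinc}x=\sin(x)/x$. Derivatives of Lipschitz functions are understood almost everywhere.

The propagator is entire in $\omega$, has determinant one, and satisfies
$$\|U(t,s;\omega)\|\le e^{|\operatorname{Im}\omega||t-s|},\qquad U(t,s;-\omega)=ZU(t,s;\omega)Z.\tag{A1}$$
The rotating frame is given by
$$U_\phi(t,0)=e^{-\mathrm i\phi(t)Z/2}\,V_\phi(t)\,e^{\mathrm i\phi(0)Z/2},\qquad V_\phi'=A_\phi V_\phi,\qquad A_\phi=-\mathrm i\omega X+\tfrac{\mathrm i}2\phi'Z,\tag{A2}$$
with $V_\phi(0)=I$. For real $\omega$ all of these factors are unitary. With $f=\phi-\tilde\phi$, Duhamel's formula therefore gives
$$\Delta(\phi,\tilde\phi)\le\tfrac12\Big(|f(0)|+|f(T)|+\int_0^T|f'|\Big).\tag{A3}$$

Besides the three-lines theorem, we use the following known results.

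- *Bernstein's inequality* [14]. If $f$ is entire of exponential type at most $\tau$ and bounded on $\mathbb R$, then $\sup_{\mathbb R}|f'|\le\tau\sup_{\mathbb R}|f|$. It extends to matrices by taking matrix elements.
- *Paley–Wiener theorem* [14]. If such an $f$ is also integrable, its Fourier transform vanishes at all frequencies $|k|\ge\tau$.
- *Unitary estimation* [15]. A qubit unitary channel can be estimated to diamond distance $\delta$, with failure probability $p$, using $\mathcal O(\delta^{-1}\ln(1/p))$ coherent queries.

The next lemma is standard. Its first part is the hybrid argument of [16].

**Lemma 8.** *Suppose that a protocol with at most $N$ queries distinguishes two pulses with success probability at least $2/3$ on each. Then $N\ge1/(3\Delta)$. If the protocol is single-pass, then $N\ge1/(9\Delta^2)$.*

*Proof.* The two output distributions have total variation distance at least $1/3$. The two query operators differ by at most $\Delta$ in norm, so the purified final states differ by at most $N\Delta$. This proves the first bound.

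For the second, we may assume $\Delta\le1$. Condition on the history before a shot and purify its input state. The two states before measurement have overlap at least $1-\Delta^2/2$. The Bhattacharyya coefficient of the two outcome distributions is at least this overlap. By induction, the coefficient of the full transcripts is at least $(1-\Delta^2/2)^N$. Their squared total variation distance is therefore at most $1-(1-\Delta^2/2)^{2N}\le N\Delta^2$. ∎

## B. Proof of Theorem 1 and the Corollaries

We use Theorems 2, 4 and 6, which are proved in Sections C, D and E.

*Proof of Theorem 1.* An estimate with error below $\pi/2$ distinguishes the twins of Theorem 2. Lemma 8 then gives both lower bounds.

For the upper bounds, let $C_*\ge1$ be the constant in Theorem 4, and set
$$\Omega=\Lambda+(2C_*/\epsilon)^2,\qquad L=\big\lceil8\Lambda\Omega\sqrt{\Lambda+\ln\Omega}\,\big\rceil,\qquad\delta_1=\frac{\epsilon\,e^{-\Lambda/2}}{4C_*\Lambda^2\ln\Omega}\le\frac18 .$$
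Estimate the Bloch rotation of each $U_\phi(\omega_j)$ to accuracy $c\delta_1$, with failure probability $1/(3L)$. For each amplitude this takes $\mathcal O(\delta_1^{-2}\ln L)$ shots of Pauli tomography by Hoeffding's inequality, or $\mathcal O(\delta_1^{-1}\ln L)$ coherent queries by [15]. With probability at least $2/3$, we obtain matrices $\hat U_j\in\mathrm{SU}(2)$ that are within $\delta_1$ of $U_\phi(\omega_j)$ up to sign.

We fix the signs by continuity, as in [1]. Start from $\hat U_0=U_\phi(0)=I$. By Duhamel's formula, consecutive exact unitaries differ by at most $T/(2T)=1/2$. Once $\hat U_{j-1}$ has the correct sign, the correct choice of $\pm\hat U_j$ is within $3/4$ of it, and the wrong choice is at distance at least $5/4$.

Now output a pulse $\hat\phi\in\mathscr S_v$ that minimizes $\max_j\|U_{\hat\phi}(\omega_j)-\hat U_j\|$. A minimizer exists because $\mathscr S_v$ is compact modulo $2\pi$. Its propagators are within $2\delta_1$ of those of $\phi$ on the grid. Since $\ln\Omega/\Omega\le\Omega^{-1/2}$, Theorem 4 gives $d(\hat\phi,\phi)\le\epsilon$. The total query counts are $\mathcal O(L\delta_1^{-2}\ln L)$ and $\mathcal O(L\delta_1^{-1}\ln L)$, as claimed. ∎

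*Proof of Corollary 5.* If $\Lambda\le2\ell-5\ln\ell$, then $\delta e^{\Lambda/2}\le\ell^{-5/2}$. Hence $\delta\le\delta_1$ for large $\ell$, and the same estimator succeeds. In the other range, Theorem 2 gives $\Delta(\phi_+,\phi_-)\le\delta$. The exact data of $\phi_-$ are then admissible data for both twins. ∎

*Proof of Corollary 7.* Put $\epsilon=e^{-\Lambda/2}$, $L=\lceil\Lambda\sqrt{14C_1/\epsilon}\,\rceil$ and $M=\lceil(14C_2/\epsilon)^2\rceil$. The mean error is at most $\epsilon/7$. By Markov's inequality, the protocol distinguishes the pulses of Theorem 6(b) with probability at least $5/7$. Lemma 8 gives
$$C\Lambda\sqrt{C_1}\,C_2^2\,\epsilon^{-5/2}\ge c\,\Lambda^{-4}e^{\Lambda}\epsilon^{-2},$$
which rearranges to the claim. ∎

## C. Constructing Twin Pulses

### 1. A general pair of isospectral pulses

**Lemma 9.** *Let $\lambda>0$, and let $\mu,\gamma$ be real Lipschitz functions with*
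$$\gamma'=\lambda\cos\mu\sin\gamma.\tag{C1}$$
*For any constant $\phi_*$, define*
$$\phi_\pm(t)=\phi_*+\mu(t)+\lambda\int_{T/2}^t\sin\mu\cos\gamma\ \pm\,2\gamma(t).\tag{C2}$$
*Then $\phi_+-\phi_-=4\gamma$ and $\Delta(\phi_+,\phi_-)\le4|\gamma(0)|+4|\gamma(T)|$.*

*Proof.* Put $\theta_\pm=\mu\pm\gamma$. By (C1),
$$\phi_\pm'=\theta_\pm'+\lambda\sin\theta_\pm,\qquad\theta_\pm'-\lambda\sin\theta_\pm=\mu'-\lambda\sin\mu\cos\gamma=:\phi_0' .$$
The seed $\phi_0'$ is the same for both signs.

Let $B_\pm=\omega I+\frac{\mathrm i\lambda}2\sigma_{-\theta_\pm}$. We use $[X,\sigma_{-\theta}]=-2\mathrm i\sin\theta\,Z$, $\ Z\sigma_{-\theta}=-\sigma_{-\theta}Z$ and $(\sigma_{-\theta})'=\mathrm i\theta'Z\sigma_{-\theta}$. These give
$$\begin{aligned}A_{\phi_\pm}B_\pm-B_\pm A_{\phi_0}&=\frac{\mathrm i\omega}2\big(\phi_\pm'-\phi_0'-2\lambda\sin\theta_\pm\big)Z-\frac\lambda4(\phi_\pm'+\phi_0')Z\sigma_{-\theta_\pm}\\&=-\frac\lambda2\theta_\pm'Z\sigma_{-\theta_\pm}=B_\pm' .\end{aligned}$$
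Hence $V_{\phi_\pm}(T)=\hat B_\pm(T)V_{\phi_0}(T)\hat B_\pm(0)^{-1}$, where $\hat B_\pm=B_\pm/\sqrt{\omega^2+\lambda^2/4}$.

For real $\omega$, the matrices $\hat B_\pm$ are unitary, and
$$\|\hat B_+-\hat B_-\|\le\|\sigma_{-\theta_+}-\sigma_{-\theta_-}\|\le2|\gamma|.$$
The frame rotations in (A2) differ by at most $|\phi_+-\phi_-|/2=2|\gamma|$. Each endpoint therefore contributes at most $4|\gamma|$. ∎

To obtain (2), take $\lambda=v/2$ and $\theta_\pm=2\arctan[(\sqrt2\pm1)e^{\lambda(t-T/2)}]$. Both functions solve $\theta'=\lambda\sin\theta$, so (C1) holds and we may take $\phi_\pm=2\theta_\pm$. Then $\gamma=\arctan\operatorname{sech}(\lambda(t-T/2))$. This equals $\pi/4$ at the midpoint and is at most $2e^{-\Lambda/4}$ at the endpoints.

### 2. A family that nearly saturates the slew constraint

Let $n\ge2$ be an integer, and put $\kappa=\tan(\pi/8)$ and $\zeta=\lambda(t-T/2)/n$. Define
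$$a=\frac{\sinh\zeta}{n+\cosh\zeta},\qquad\rho=\Big(\frac{n+1}{n+\cosh\zeta}\Big)^n,\qquad\mu=\frac\pi2+\arcsin a,\qquad\gamma=2\arctan(\kappa\rho).\tag{C3}$$
Then $(\ln\tan(\gamma/2))'=-\lambda a=\lambda\cos\mu$, which is (C1). Let $\phi_\pm$ be given by (C2). Since $\gamma(T/2)=\pi/4$, the two pulses differ by $\pi$ at the midpoint.

**Lemma 10.** *Put $r=(1+\ln n)/n$. The pulses defined by (C3) have the following properties.*

1. *$\Delta(\phi_+,\phi_-)\le8(2n+2)^ne^{-\lambda T/2}$.*
2. *$|\phi_\pm'|\le\lambda(1+6r^2)$ on $\mathbb R$.*
3. *The functions $\phi_\pm'$ extend analytically to $|\operatorname{Im}\zeta|\le1/2$, where*
$$|\phi_\pm'|\le C\lambda\sqrt{\frac n{n+\cosh\operatorname{Re}\zeta}} .$$

*Proof.* (1) We have $\gamma\le2\kappa\rho\le\rho$. At the endpoints, $n+\cosh\zeta\ge\frac12e^{\lambda T/(2n)}$. Now apply Lemma 9.

(2) Direct calculation gives
$$b:=\sin\mu=\frac{\sqrt{n^2+1+2n\cosh\zeta}}{n+\cosh\zeta},\qquad\frac{d\mu}{d\zeta}=\frac{1+n\cosh\zeta}{(n+\cosh\zeta)\sqrt{n^2+1+2n\cosh\zeta}},$$
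$$\frac{\phi_\pm'}\lambda=\frac1n\frac{d\mu}{d\zeta}+b\cos\gamma\mp2a\sin\gamma.\tag{C4}$$
The square root is at least $n$, and $\cosh\zeta\le1+|\sinh\zeta|$. Hence $0\le d\mu/d\zeta\le1/n+|a|$. Put $g=\sin\gamma$. Since $a^2+b^2=1$, we have $b\cos\gamma\le1-(a^2+g^2)/2$, and so
$$\frac{|\phi_\pm'|}\lambda\le1+\frac1{n^2}+\frac{|a|}n-\frac{a^2}2-\frac{g^2}2+2|a|g .\tag{C5}$$

If $|a|\le r$, use $2|a|g-g^2/2\le2a^2$ and $1/n\le r$. Then (C5) is at most $1+\frac72r^2$.

If $|a|>r$, note that $(n+1)/(n+\cosh\zeta)\le1-|a|+1/n$. This gives $g\le\rho\le e^{1-n|a|}\le1/n$. Then (C5) is at most
$$1+\frac1{n^2}+\frac{3|a|}n-\frac{a^2}2\le1+\frac{11}{2n^2}\le1+6r^2 .$$

(3) Let $x=\operatorname{Re}\zeta$ and $D=n+\cosh x$. In the strip, $\operatorname{Re}\cosh\zeta\ge\frac78\cosh x$, and both $|\cosh\zeta|$ and $|\sinh\zeta|$ are at most $\cosh x$. Thus $|n+\cosh\zeta|$ is comparable to $D$. The radicand has positive real part and modulus comparable to $nD$. It follows that $a$, $b$ and $d\mu/d\zeta$ are analytic, with
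$$|a|\le C,\qquad|b|+|d\mu/d\zeta|\le C\sqrt{n/D}.$$
Each of the $n$ factors of $\rho$ has modulus at most $1+1/(8n)$. Hence $|\kappa\rho|\le\kappa e^{1/8}<1/2$ and $|\rho|\le Cn/D$. Therefore
$$\cos\gamma=\frac{1-\kappa^2\rho^2}{1+\kappa^2\rho^2},\qquad\sin\gamma=\frac{2\kappa\rho}{1+\kappa^2\rho^2}$$
are analytic and bounded by $C$ and $Cn/D$, respectively. Substitute these bounds in (C4). ∎

*Proof of Theorem 2.* Take $n=\lceil\Lambda^{1/3}\rceil$ and $\lambda=v/(1+6r^2)$. By Lemma 10, $\phi_\pm\in\mathscr S_v$ and
$$\ln\Delta\le-\frac\Lambda2+3r^2\Lambda+n\ln(2n+2)+\ln8=-\frac\Lambda2+\mathcal O(\Lambda^{1/3}\ln^2\Lambda).$$
Cauchy's estimate on discs of radius $n/(2v)$ gives $|\phi_\pm^{(k)}|\le Cv^k(2k/n)^{k-1}$. This is at most $v^k$ for $2\le k\le cn$. ∎

### 3. Targets containing a fast sweep

*Proof of Proposition 3.* For $\lambda\in[v/2,2v]$, solve $\theta'=\phi'-\lambda\sin\theta$ with $\theta(0)=0$. Since $\phi'\ge-\lambda/2$, the solution cannot cross a level $-\pi/6+2\pi k$ downward.

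For $\lambda=2v$, it cannot cross $\pi/6$ upward either, so $\theta(T)\le\pi/6$. For $\lambda=v/2$, it gains at least $2\pi$ during the fast sweep, so $\theta(T)\ge11\pi/6$. By continuity, some $\lambda$ gives $\theta(T)=\pi$. Fix this value.

On the two end intervals we have $|\phi'|\le\lambda/2$. The same barriers give $|\theta|\le\pi/6$ on $[0,\tau]$. Applied backward from $T$, they give $|\theta-\pi|\le\pi/6$ on $[T-\tau,T]$.

Now solve $\gamma'=\lambda\cos(\theta+\gamma)\sin\gamma$. By continuity in the initial value, we can choose $\gamma(0)>0$ so that $\max\gamma=\pi/6$. Lemma 9 applies with $\mu=\theta+\gamma$, and we may take $\phi_-=\phi$ and $\phi_+=\tilde\phi:=\phi+4\gamma$. Then $d(\phi,\tilde\phi)=2\pi/3$ and $|\tilde\phi'|\le v+2\lambda\le5v$.

Finally, $\cos\mu\ge1/2$ on the first end interval and $\cos\mu\le-1/2$ on the second. Since $(\ln\tan(\gamma/2))'=\lambda\cos\mu$, both endpoint values of $\gamma$ are at most $2\tan(\pi/12)e^{-v\tau/4}$. Lemma 9 gives $\Delta\le5e^{-v\tau/4}$. ∎

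## D. Proof of the Stability Estimate

We rescale time so that $v=1$. Thus $4\le T=\Lambda\le\Omega$. Write $\omega=\xi+\mathrm iy$, and put $y_0=1/2+1/T$.

### 1. Expanding and contracting solutions

For a nonzero solution $\psi$ of the Schrödinger equation, let $z_\psi=\langle\psi,\sigma_{\phi(t)}\psi\rangle/|\psi|^2$. This is the component of its Bloch vector along the drive axis.

**Lemma 11.** *Let $\phi\in\mathscr S_1$, $y>1/2$ and $u(t)=U_\phi(t,0;\omega)|0\rangle$.*

1. *The norm $|u|$ is nondecreasing, and $z_u(t)\ge(1-\frac1{2y})(1-e^{-2yt})$.*
2. *The angle $\vartheta=\arccos z_u$ satisfies $\vartheta(t)\le\frac\pi{4y}+\frac\pi2e^{-4yt/\pi}$.*
3. *If $y\ge T$, then $e^{yt-2}\le|u(t)|\le e^{yt}$.*

*Proof.* Let $p=\langle u,\sigma_\phi u\rangle$, so that $p(0)=0$. Differentiation gives
$$(|u|^2)'=2yp,\qquad p'=2y|u|^2+\phi'\langle u,\sigma_{\phi+\pi/2}u\rangle\ge|u|^2\Big(2y-\sqrt{1-z_u^2}\Big).$$
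Hence $p(t)\ge(2y-1)\int_0^t|u|^2\ge0$. Inserting $|u(s)|\ge e^{-y(t-s)}|u(t)|$ proves (1).

The same identities give $z_u'\ge2y(1-z_u^2)-\sqrt{1-z_u^2}$. Since $\vartheta\le\pi/2$, it follows that
$$\vartheta'\le1-2y\sin\vartheta\le1-4y\vartheta/\pi$$
wherever $\vartheta>0$. The function $\vartheta$ is Lipschitz, and its derivative vanishes almost everywhere on its zero set. So the inequality holds almost everywhere, and Grönwall's lemma gives (2).

Finally, $\ln|u(t)|=y\int_0^t\cos\vartheta$. By (2), this differs from $yt$ by at most
$$\frac y2\int_0^t\vartheta^2\le\frac{\pi^3}{32}+\frac{\pi^2T}{16y}<2 .\qquad∎$$

Next consider $w^\circ(t)=U_\phi(t,T;\omega)|0\rangle$. The function $s\mapsto w^\circ(T-s)$ solves the Schrödinger equation for the pulse $\phi(T-s)+\pi$. Lemma 11 therefore applies to it, with $z_u$ replaced by $-z_{w^\circ}$ and $t$ replaced by $T-t$. For $t\le T/2$ and $y\ge y_0$, we obtain
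$$-z_{w^\circ}(t)\ge\frac{2(1-e^{-3})}{T+2}\ge\frac1T .$$
For $y=\Omega$, the same lemma gives $-z_{w^\circ}(t)\ge1/2$.

The ratio $|\det(u,w^\circ)|/(|u||w^\circ|)$ is half the Euclidean distance between the two Bloch vectors. It is therefore at least $(z_u-z_{w^\circ})/2$. The determinant is independent of $t$, so
$$w:=w^\circ/\det(u,w^\circ)$$
is a solution that is analytic in $\omega$ for $y\ge y_0$. It satisfies $\det(u,w)=1$, and for $t\le T/2$,
$$|u(t)||w(t)|\le2T\quad(y\ge y_0),\qquad|u(t)||w(t)|\le4\quad(y=\Omega).\tag{D1}$$
The normalization forces $w(0)=|1\rangle+m(\omega)|0\rangle$ for a scalar $m$, the Weyl function.

### 2. Comparing two pulses at the midpoint

We use subscripts $1$ and $2$ for the objects belonging to $\phi_1$ and $\phi_2$. Define
$$R(\omega)=U_1(T,0;\omega)-U_2(T,0;\omega),\qquad\delta=\sup_{\omega\in\mathbb R}e^{-\omega^2/(2\Omega^2)}\|R(\omega)\|,\qquad\delta'=\delta+e^{-\Omega}.$$
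For a vector $\psi$, let $\psi^\perp$ be the row vector $\chi\mapsto\det(\psi,\chi)$.

The entire function $F(t,\omega)=U_1(t,0;\omega)U_2(t,0;\omega)^{-1}$ satisfies
$$Fu_2=u_1,\qquad Fw_2=w_1+(m_2-m_1)u_1 .$$
For $y\ge y_0$ we can therefore write $F=P+J$, where
$$P=w_1u_2^\perp-u_1w_2^\perp,\qquad J=(m_2-m_1)\,u_1u_2^\perp .$$

**Lemma 12.** *For $t\le T/2$ and $y=y_0$,*
$$\big|e^{-\omega^2/(2\Omega^2)}\big|\,\|J(t,\omega)\|\le CT^2e^{T/2}\delta' .$$

*Proof.* Let $G=U_1(T/2,T)U_2(T/2,T)^{-1}$ and $E(\omega)=F(T/2,\omega)-G(\omega)$.

At time $T/2$, the matrix $G$ maps $w_2$ to a multiple of $w_1$. Hence $\det(Ew_2,w_1)=m_2-m_1$ at that time. Both $|u_1|$ and $|u_2|$ are nondecreasing in $t$. Together with (D1), this gives
$$\|J(t)\|\le\|E\|\,\big(|w_1||w_2||u_1||u_2|\big)\big|_{t=T/2}\le4T^2\|E\|.\tag{D2}$$

Each term of $E$ is a product of two propagators of duration $T/2$, so $\|E(\omega)\|\le2e^{|y|T}$. Also $E=U_1(T/2,T)\,R\,U_2(0,T/2)$, so $\|E\|=\|R\|$ on the real axis.

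Consequently, the function $E(\omega)e^{\mathrm i\omega T}e^{-\omega^2/(2\Omega^2)}$ has norm at most $4$ on the strip $0\le y\le\Omega$, and at most $\delta'$ on the real axis. By the three-lines theorem, its norm on the line $y=y_0$ is at most
$$\delta'(4/\delta')^{y_0/\Omega}\le\delta'(4e^\Omega)^{1/\Omega}\le4\delta' .$$
Combine this with (D2) and $e^{y_0T}=e\cdot e^{T/2}$. ∎

### 3. Recovering the phase from a contour integral

**Lemma 13.** *We have $d(\phi_1,\phi_2)\le C\ln\Omega\,\big(\Omega^{-1}+T^2e^{T/2}\delta\big)$.*

*Proof.* First fix $t\in[t_0,T/2]$, where $t_0=\ln\Omega/\Omega$. Write $\sigma_j=\sigma_{\phi_j(t)}$, and define
$$\mathcal I_y[f]=-\frac1{2\pi\mathrm i}\int_{\mathbb R+\mathrm iy}f(\omega)\,e^{-\omega^2/\Omega^2}\frac{d\omega}\omega,\qquad\mathcal C(A)=\sigma_1A-A\sigma_2 .$$

Apply Cauchy's formula to $F(t,\omega)e^{-\omega^2/\Omega^2}$ on the strip $|y|\le y_0$. Since $F(t,0)=I$ and $F(t,-\omega)=ZF(t,\omega)Z$, we obtain
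$$I=K+ZKZ,\qquad K=\mathcal I_{y_0}[F].$$

By (D1) and the bounds $1\le|u_j|\le e^{\Omega T}$, the analytic function $P$ is bounded on $y_0\le y\le\Omega$. We may therefore move its contour up to $y=\Omega$. Using $\mathcal C(ZAZ)=-Z\mathcal C(A)Z$, we get
$$\|\sigma_1-\sigma_2\|=\|\mathcal C(I)\|\le2\|\mathcal C(K)\|\le4\|\mathcal I_{y_0}[J]\|+2\|\mathcal I_\Omega[\mathcal C(P)]\|.\tag{D3}$$

For the first term, Lemma 12 gives
$$\|\mathcal I_{y_0}[J]\|\le CT^2e^{T/2}\delta'\int_{\mathbb R}\frac{e^{-\xi^2/(2\Omega^2)}}{|\xi+\mathrm iy_0|}\,d\xi\le CT^2e^{T/2}\delta'\ln\Omega .$$

For the second term, note that $\chi^\perp\sigma_2=-(\sigma_2\chi)^\perp$, because $\sigma_2^2=I$ and $\det\sigma_2=-1$. Hence
$$\begin{aligned}\mathcal C(P)={}&(\sigma_1w_1+w_1)u_2^\perp+w_1(\sigma_2u_2-u_2)^\perp\\&-(\sigma_1u_1-u_1)w_2^\perp-u_1(\sigma_2w_2+w_2)^\perp .\end{aligned}$$
We have $|\sigma_ju_j-u_j|=2\sin(\vartheta_j/2)|u_j|$, and similarly for $\sigma_jw_j+w_j$. Both $t$ and $T-t$ are at least $t_0$. On the line $y=\Omega$, Lemma 11(2) therefore gives
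$$|\sigma_ju_j-u_j|\le C|u_j|/\Omega,\qquad|\sigma_jw_j+w_j|\le C|w_j|/\Omega .$$
By Lemma 11(3) and (D1), both $|u_1||w_2|$ and $|u_2||w_1|$ are at most $4e^2$ on this line. Thus $\|\mathcal C(P)\|\le C/\Omega$ there, and $\|\mathcal I_\Omega[\mathcal C(P)]\|\le C/\Omega$.

The left side of (D3) equals $2|\sin((\phi_1(t)-\phi_2(t))/2)|$, which is comparable to the phase difference modulo $2\pi$. Moreover, $T^2e^{T/2}e^{-\Omega}\le C/\Omega$, so $\delta'$ can be replaced by $\delta$. This proves the bound on $[t_0,T/2]$. The Lipschitz condition extends it to $[0,t_0]$ at an additional cost of $2t_0$.

For $t\ge T/2$, apply the result to the reversed pulses $\phi_j(T-t)$. Their total propagators are $U_j(T,0;-\omega)^{-1}$, so $\delta$ is unchanged. ∎

### 4. Passing to finitely many amplitudes

*Proof of Theorem 4.* Let $\delta_0=\max_{1\le j\le L}\|R(\omega_j)\|$. Since $R(0)=0$, and by (A1), this bounds $\|R\|$ at all points of $\mathbb Z/(2T)$ in $[-W,W]$, where
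$$W=\frac L{2T}\ge4\Omega\sqrt{T+\ln\Omega}\ge8\Omega .$$

Fix a real $\omega_*$ with $|\omega_*|\le W/2$. Put $k=\lceil\Omega\rceil$ and
$$H(\omega)=R(\omega)\operatorname{sinc}^k\!\big(T(\omega-\omega_*)/k\big).$$
This function has exponential type at most $2T$ and is bounded on $\mathbb R$. At grid points outside $[-W,W]$, each sinc factor has modulus at most $2k/(TW)\le1/e$. Hence $\|H\|\le\delta_0+2e^{-\Omega}$ on the whole grid.

Every real number is within $1/(4T)$ of the grid. Bernstein's inequality therefore gives
$$\sup\|H\|\le\delta_0+2e^{-\Omega}+\tfrac12\sup\|H\|.$$
It follows that $\|R(\omega_*)\|=\|H(\omega_*)\|\le2\delta_0+4e^{-\Omega}$.

For $|\omega_*|>W/2$, the Gaussian weight in the definition of $\delta$ is at most $e^{-2T}\Omega^{-2}$. Altogether,
$$\delta\le2\delta_0+4e^{-\Omega}+2e^{-2T}\Omega^{-2}.$$
After multiplication by $T^2e^{T/2}$, the last two terms are at most $C/\Omega$. Lemma 13 completes the proof. ∎

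## E. Lower Bounds for Bernstein-Type Pulses

### 1. Band-limited twins

*Proof of Theorem 6(a).* Use the family (C3) with $\lambda=\beta/4$ and $n=\lfloor\Lambda/(16\ln\Lambda)\rfloor$. For large $\Lambda$, Lemma 10 gives
$$|\phi_\pm'|\le\beta/2,\qquad\Delta(\phi_+,\phi_-)\le8e^{-\Lambda/16}.$$
By Lemma 10(3), the functions $\phi_\pm'$ are analytic in the strip $|\operatorname{Im}t|\le2n/\beta$ and decay along it. Their $L^1$ norms on horizontal lines are at most $Cn^{3/2}$. Shifting the contour shows that their Fourier transforms are bounded by $Cn^{3/2}e^{-2n|k|/\beta}$.

Truncate these transforms to $|k|\le\beta$. This produces real functions $f_\pm$ of exponential type at most $\beta$, with
$$\sup_{\mathbb R}|f_\pm-\phi_\pm'|\le C\beta\sqrt n\,e^{-2n}\le\beta/2 .$$
Thus $|f_\pm|\le\beta$. By Bernstein's inequality, the pulses $\tilde\phi_\pm(t)=\phi_\pm(T/2)+\int_{T/2}^tf_\pm$ belong to $\mathscr B_\beta$. They still differ by $\pi$ at the midpoint. By (A3) and the triangle inequality,
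$$\Delta(\tilde\phi_+,\tilde\phi_-)\le8e^{-\Lambda/16}+C\Lambda\sqrt n\,e^{-2n}\le e^{-\Lambda/(9\ln\Lambda)}$$
for large $\Lambda$. The query bound follows from Lemma 8. ∎

### 2. A hidden perturbation of the linear pulse

*Proof of Theorem 6(b).* Put $\alpha=\beta-1/T$ and $\nu=\alpha-2/T$. We use a damped form of the continuous Dolph–Chebyshev window [17]:
$$\chi(s)=\frac{\cos\big(\nu\sqrt{s^2-T^2/4}\big)}{\cosh(\nu T/2)}\operatorname{sinc}^2(s/T).$$
This function is entire of exponential type at most $\alpha$. It satisfies $\chi(0)=1$ and $|\chi|\le1$ on $\mathbb R$. Set $\phi_1(t)=\alpha t+\epsilon\chi(t-T/2)$. Since $\epsilon\le1/\Lambda$, Bernstein's inequality shows that $\phi_1\in\mathscr B_\beta$.

For $|s|\ge T/2$, the cosine is bounded by $1$. Its derivative is bounded by
$$\nu|s|\min\{\nu,(s^2-T^2/4)^{-1/2}\}\le C\Lambda^2/T .$$
The factor $\operatorname{sinc}^2(s/T)$ and its derivative are bounded by $T^2/s^2$ and $CT/s^2$, respectively. Since $\nu T=\Lambda-3$, we obtain
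$$|\chi(\pm T/2)|+\int_{|s|\ge T/2}|\chi'|\le C\Lambda^2e^{-\Lambda/2}.\tag{E1}$$
In particular, $\chi'$ is integrable. Its Fourier transform vanishes for $|k|\ge\alpha$ by the Paley–Wiener theorem. It also vanishes at $k=0$, because $\chi(\pm\infty)=0$.

For the linear pulse, $V_{\phi_0}(t)=e^{-\mathrm it(\omega X-\alpha Z/2)}$. The matrix $Q(t)=V_{\phi_0}(t)^\dagger ZV_{\phi_0}(t)$ has norm one and contains only the frequencies $0$ and $\pm\sqrt{4\omega^2+\alpha^2}$. Hence, for every real $\omega$,
$$\int_{\mathbb R}\chi'(t-T/2)\,Q(t)\,dt=0 .$$
The integral over $[0,T]$ is therefore bounded in norm by (E1).

Applying Duhamel's formula twice in the interaction picture gives
$$\Big\|V_{\phi_0}(T)^\dagger V_{\phi_1}(T)-I-\frac{\mathrm i\epsilon}2\int_0^T\chi'(t-T/2)Q(t)\,dt\Big\|\le\frac12\Big(\frac{\epsilon\Lambda}2\Big)^2 .$$
The frame rotations in (A2) add at most $\epsilon|\chi(T/2)|$. Since $\epsilon\le e^{-\Lambda/2}$, the total is at most $C\Lambda^2e^{-\Lambda/2}\epsilon$, uniformly in $\omega$. ∎

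## References

[1] Y. Dong, C. Kang and M. Y. Niu, *In situ quantum analog pulse characterization via structured signal processing*, arXiv:2512.03193.

[2] V. E. Zakharov and A. B. Shabat, Sov. Phys. JETP **34**, 62 (1972).

[3] N. Rosen and C. Zener, Phys. Rev. **40**, 502 (1932).

[4] S. L. McCall and E. L. Hahn, Phys. Rev. **183**, 457 (1969).

[5] D. E. Rourke and P. G. Morris, Phys. Rev. A **46**, 3631 (1992).

[6] J. F. Magland, *Discrete inverse scattering theory for NMR pulse design*, arXiv:0903.4363.

[7] B. Fritzsche, B. Kirstein, I. Ya. Roitberg and A. L. Sakhnovich, *Skew-self-adjoint Dirac systems with a rectangular matrix potential: Weyl theory, direct and inverse problems*, arXiv:1112.1325.

[8] R. V. Bessonov and P. V. Gubkin, *Direct and inverse spectral continuity for Dirac operators*, arXiv:2505.00485.

[9] M. Alexis, L. Lin, G. Mnatsakanyan, C. Thiele and J. Wang, *Infinite quantum signal processing for arbitrary Szegő functions*, arXiv:2407.05634.

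[10] H. Ni, R. Sarkar, L. Ying and L. Lin, *Stable inverse nonlinear fast Fourier transform on SU(2) with applications to quantum signal processing*, arXiv:2505.12615.

[11] H. Ni and L. Ying, *Numerical stability of the inverse nonlinear fast Fourier transform on SU(2)*, arXiv:2612.03446.

[12] V. B. Matveev and M. A. Salle, *Darboux Transformations and Solitons* (Springer, 1991).

[13] V. Yurko, *Method of Spectral Mappings in the Inverse Problem Theory* (VSP, 2002).

[14] R. P. Boas, *Entire Functions* (Academic Press, 1954).

[15] J. Haah, R. Kothari, R. O'Donnell and E. Tang, *Query-optimal estimation of unitary channels in diamond distance*, FOCS 2023, arXiv:2302.14066.

[16] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. **26**, 1510 (1997).

[17] G. J. van der Maas, J. Appl. Phys. **25**, 121 (1954).
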